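# Inference in Partially Linear Models under Heavy-Tailed Dependent Data with Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how heavy the tails of the outcome may be when a partially linear model is estimated with deep neural network (DNN) first stages and no sample splitting. Let the data be geometrically $\beta$-mixing, the outcome have tail index $q>2$, and the nuisance functions have $p$ derivatives in $d$ covariates. Among ReLU networks of at most logarithmic depth, some choice gives a uniformly $\sqrt n$-consistent estimator if $p>d(q-1)/(2(q-2))$, and none does if the inequality is reversed. The binding constraint falls on the network for the treatment, which never sees the outcome. With sample splitting, $p\ge d$ suffices for every $q>2$. The failure is not only a worst-case phenomenon. In a fixed model with Pareto-type outcomes, every least squares fit of an outcome network with width $H$ and a large output bound produces an attenuation bias of order $(H^2/n)^{1-1/q}$, up to logarithms.

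## 1 Introduction

The partially linear model goes back to Engle et al. (1986) and Robinson (1988). Many of the outcomes to which it is applied, such as sales, incomes and returns, are serially dependent and have few finite moments. The model is

$$Y_t=D_t\theta_0+g_0(X_t)+u_t,\qquad E[u_t\mid D_t,X_t]=0, \tag{1}$$

and we observe $Z_t=(Y_t,D_t,X_t)$ for $t=1,\dots,n$.

Brown (2024) proves that Robinson's estimator of $\theta_0$, with DNN first stages and no sample splitting, is asymptotically normal under geometric $\beta$-mixing. He accommodates unbounded outcomes by letting the output bound of the outcome network grow until it exceeds every $|Y_t|$. If one knows only that $E|Y_t|^q<\infty$ and that both nuisance functions have smoothness $p$, his conditions amount to $q>6$ and $p>d(q+2)/(q-6)$. Is such a trade-off between moments and smoothness a feature of the proof, or of the estimator?

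It is a feature of the estimator, and we determine it. Brown's architecture gives uniform $\sqrt n$-consistency if and only if $p>dq/(q-2)$. Optimizing the widths and output bound lowers the threshold to

$$p^*(q)=\frac d2\cdot\frac{q-1}{q-2},$$

and no further. This threshold diverges as $q\downarrow2$, whereas a split-sample estimator needs only $p\ge d$.

The reason is that a network of width $H$ can single out about $H^2$ observations. The largest $H^2$ outcomes have size about $(n/H^2)^{1/q}$, so they contribute $(H^2/n)^{1-1/q}$ to a sample mean. The outcome network can absorb them directly. The treatment network can reach them when the treatment responds to past shocks.

The results bear on two literatures. The first concerns inference after machine learning. Chernozhukov et al. (2018) and Semenova et al. (2023) split the sample. Farrell et al. (2021), Chen et al. (2022), Brown (2024) and Chen and Chiang (2026) give sufficient conditions for not doing so. For linear first stages, Cattaneo et al. (2019) derive the bias caused by reusing observations, and Nickell (1981) and Mikusheva and Sølvsten (2025) derive the bias caused by feedback. Our worst-case example adapts Nickell's mechanism.

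The second literature concerns least squares under heavy tails (Han and Wellner, 2019; Kuchibhotla and Patra, 2022). The closest paper is Fan et al. (2024), who show that the ability of ReLU networks to fit outliers slows their $L^2$ convergence. Their lower bound exhibits a near-minimizer with a slow rate. A slow first stage need not harm an orthogonal estimator, so this leaves the behavior of $\hat\theta$ open. Our lower bounds concern $\hat\theta$ itself and hold for every least squares fit. Because the fit solves a nonconvex problem whose solution cannot be described, Theorem 3 rests on a positivity inequality valid for arbitrary function classes (Lemma 4).

**Notation:** A function of $X$ is identified with its vector of sample values. For $x,y\in\mathbb R^n$, the Euclidean product and norm are $x\cdot y$ and $|x|_2$, while $\langle x,y\rangle_n=x\cdot y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n$. We abbreviate "with probability tending to one" as w.h.p. Finally, $W_n=\tilde O_P(r_n)$ means that $|W_n|\le r_n\log^Cn$ w.h.p., uniformly over the laws considered.

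## 2 Inference in Partially Linear Models

Let $m(X_t)=E[D_t\mid X_t]$ and $\ell(X_t)=E[Y_t\mid X_t]$. Put $v_t=D_t-m(X_t)$ and $w_t=Y_t-\ell(X_t)=\theta_0v_t+u_t$. Given first stage estimates, Robinson's estimator is

$$\hat\theta=\frac{\langle D-\hat m,\,Y-\hat\ell\rangle_n}{\|D-\hat m\|_n^2}. \tag{2}$$

With $a=\hat m-m$ and $b=\hat\ell-\ell$, it satisfies

$$\hat\theta-\theta_0=\frac{\langle v,u\rangle_n+R_n}{\|v-a\|_n^2},\qquad R_n=-\langle v,b\rangle_n-\langle u,a\rangle_n+\langle a,b\rangle_n+\theta_0\langle v-a,a\rangle_n. \tag{3}$$

### 2.1 First Stage DNN Estimation

#### 2.1.1 DNN Architectures

Let $\mathcal F(L,H,B)$ consist of the fully connected ReLU networks with $L$ hidden layers of $H$ units whose output is bounded by $B$ on $[0,1]^d$. The weights are unrestricted. As in Brown (2024), the two regressions use

$$\mathcal F_1=\mathcal F(L_1,H_1,2),\qquad \mathcal F_2=\mathcal F(L_2,H_2,B),\qquad B\ge2.$$

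The depths, widths and $B$ may depend on $n$. Throughout, $L_0\le L_j\lesssim\log n$, where $L_0\ge3$ is a sufficiently large constant.

#### 2.1.2 DNN Estimation

The fit $\hat m\in\mathcal F_1$ is any measurable function of $(X_t,D_t)_{t\le n}$, and $\hat\ell\in\mathcal F_2$ is any measurable function of $(X_t,Y_t)_{t\le n}$, such that

$$|D-\hat m|_2^2\le\inf_{f\in\mathcal F_1}|D-f|_2^2+1,\qquad |Y-\hat\ell|_2^2\le\inf_{f\in\mathcal F_2}|Y-f|_2^2+1. \tag{4}$$

Exact minimizers are included when they exist, so the failures below are not caused by poor optimization.

**Assumption 1.** For given $q>2$, integers $p_1,p_2\ge1$ and a sufficiently large constant $C_0$:

(i) $\{Z_t\}$ is strictly stationary, satisfies (1), and has mixing coefficients $\beta(j)\le C_0e^{-j/C_0}$.

(ii) $P(|Y_t|>y\mid X_t)\le C_0y^{-q}$ for all $y>0$.

(iii) $|D_t|\le1$, $X_t$ has a density on $[0,1]^d$, $|\theta_0|\le C_0$, and $Ev_t^2\ge1/C_0$.

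(iv) $m$ and $\ell$ lie in the unit balls of $C^{p_1}([0,1]^d)$ and $C^{p_2}([0,1]^d)$.

Let $\mathcal P$ be the class of such laws. An estimator is *uniformly $\sqrt n$-consistent* if $\sqrt n(\hat\theta-\theta_0)$ is tight along every sequence in $\mathcal P$. As in Brown (2024), exogeneity is only contemporaneous, so $D_{t+1}$ may react to $u_t$. Define

$$\nu=1-1/q,\qquad \delta_j=H_j^2/n,\qquad \delta=\max(\delta_1,\delta_2),\qquad A_j=H_j^{-2p_j/d}.$$

**Proposition 1.** *Under Assumption 1, if $n^c\le H_j^2\le n^{1-c}$ for $j=1,2$, then*

$$\|a\|_n=\tilde O_P(\delta_1^{1/2}+A_1),\qquad \|b\|_n=\tilde O_P(\delta_2^{1/2-1/q}+A_2).$$

*If $B=2$, then $\|b\|_n=\tilde O_P(\delta_2^{\nu/2}+A_2)$, and the bounds also hold in $L^2(P_X)$.*

The exponent for $B=2$ is the one Fan et al. (2024) obtain for independent data.

### 2.2 Asymptotic Properties of $\hat\theta$

**Theorem 1.** *Under the conditions of Proposition 1, the following hold uniformly over $\mathcal P$.*

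*(i) For any $B\ge2$, $R_n=\tilde O_P\big((\delta^{1/2}+A_1)(\delta^{1/2-1/q}+A_1+A_2)\big)$.*

*(ii) For $B=2$, $R_n=\tilde O_P(\delta^{\nu}+A_1^2+A_2^2)$.*

*If $R_n=o_P(n^{-1/2})$ uniformly, then $\hat\theta$ is uniformly $\sqrt n$-consistent. Under each law in $\mathcal P$ we then have*

$$\sqrt n(\hat\theta-\theta_0)\overset d\to N\big(0,\sigma^2/(Ev_t^2)^2\big),$$

*where $\sigma^2$ is the long-run variance of $v_tu_t$.*

Part (i) uses Assumption 1(ii) only in its unconditional form. The next theorem shows that a large network and a small network each cause bias.

**Theorem 2.** *Take any architectures and any fits satisfying (4), and let $1\le k=k_n\le n^{1-c}$. Consider two cases.*

*(i) Either $H_1^2\ge k$, or else $H_2^2\ge k$ and $B\ge(n/k)^{1/q}$. Put $r_n=(k/n)^\nu$.*

*(ii) $H_1^2\le k$. Put $r_n=(k\log^4n)^{-2p_1/d}$.*

*In each case, if $\sqrt n\,r_n\to\infty$, there are laws $P_n\in\mathcal P$ and $c'>0$ such that*

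$$P_n(\hat\theta-\theta_0\le-c'r_n)\to1.$$

*The conclusions involving $H_1$ remain true if $\hat\ell$ is replaced by the true $\ell$.*

Thus the tails of $Y$ limit the size of the network for the bounded variable $D$, even when the outcome regression is known.

**Corollary 1.** *Let $p_1=p_2=p$, $k=n^{\nu d/(2p+\nu d)}$ and $\gamma=2p\nu/(2p+\nu d)$.*

*(i) If $H_1^2\asymp H_2^2\asymp k$ and $B=2$, then $R_n=\tilde O_P(n^{-\gamma})$. If $p>p^*(q)$, this estimator is uniformly $\sqrt n$-consistent and asymptotically normal.*

*(ii) If $p<p^*(q)$, then $\gamma<1/2$. For every choice of architectures and fits, there are laws in $\mathcal P$ along which $|\hat\theta-\theta_0|\ge n^{-\gamma}\log^{-C}n$ w.h.p.*

*Proof.* We have $(k/n)^\nu=k^{-2p/d}=n^{-\gamma}$, and $\gamma-1/2$ has the sign of $p-p^*(q)$. Part (i) follows from Theorem 1(ii). For part (ii), apply Theorem 2(i) at those $n$ with $H_1^2\ge k$ and Theorem 2(ii) at the others. ∎

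**Corollary 2.** *Let $p_1=p_2=p$. Take the architecture of Brown (2024) with $B\asymp n^{1/q}$, namely $L_j\asymp\log n$ and*

$$H_1\asymp n^{\frac12\frac{d}{p+d}}\log^2n,\qquad H_2\asymp n^{(\frac12-\frac1q)\frac d{p+d}}\log^2n.$$

*Then $\hat\theta$ is uniformly $\sqrt n$-consistent if and only if $p>dq/(q-2)$. In that case it is asymptotically normal.*

*Proof.* Here $\delta\asymp n^{-p/(p+d)}\log^4n$, $A_1\lesssim\delta^{1/2}$ and $A_2\lesssim\delta^{1/2-1/q}$. Theorem 1(i) gives $R_n=\tilde O_P(\delta^\nu)$, which is negligible when $p>dq/(q-2)$. Otherwise $\sqrt n\,\delta^\nu\to\infty$, and Theorem 2(i) applies with $k=H_1^2$. ∎

The restriction in Corollary 1 is a cost of using the same observations in both stages.

**Proposition 2.** *In the setting of Corollary 1, take $H_1^2\asymp n^{d/(2p+d)}$, $H_2^2\asymp k$ and $B=2$. Fit both networks on $t\le n/2$, and compute (2) on $t>n/2+\log^2n$. This estimator is uniformly $\sqrt n$-consistent if $p/(2p+d)+\gamma/2>1/2$. The condition holds for every $q>2$ when $p\ge d$.*

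### 2.3 Bias under a Fixed Law

The laws in Theorem 2 change with $n$ and hold the covariates constant over short spells. We now show that a bias of order $\delta^\nu$ also arises under ordinary fixed laws, including i.i.d. ones. Let

$$\varphi(x,y)=E[v_t\mid X_t=x,Y_t=y].$$

**Assumption 2.**

(i) Given the covariate path, the pairs $(D_t,Y_t)$ are independent, and the law of each depends only on $X_t$. The first coordinates of the $X_t$ are almost surely distinct.

(ii) $P(|Y_t|>y\mid X_t)\ge cy^{-q}$ for $y\ge1$.

(iii) For a bounded function $y_0$, almost surely $\varphi(X_t,Y_t)$ lies between $0$ and $C(Y_t-y_0(X_t))$. Moreover, $|\varphi(X_t,Y_t)|\ge c_1>0$ whenever $|Y_t|\ge C$.

Part (iii) says that high outcomes are evidence of high treatment, and that this evidence does not vanish in the tails.

For an example, let $D_t$ be binary with propensity in $[c,1-c]$, and let the error be multiplicative:

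$$Y_t=(\theta_0D_t+g_0(X_t))\xi_t,\qquad \theta_0>0,\quad g_0\ge c.$$

Take independent $\xi_t$ with the mean-one Pareto law $P(\xi_t>y)=(1+y/(q-1))^{-q}$. Writing $\mu_j=\theta_0j+g_0(x)$, the ratio of the treated to the untreated outcome density is

$$\Big(\frac{\mu_1}{\mu_0}\Big)^q\Big(\frac{(q-1)\mu_0+y}{(q-1)\mu_1+y}\Big)^{q+1}.$$

It increases with bounded derivative from $\mu_0/\mu_1<1$ to $(\mu_1/\mu_0)^q>1$. Bayes' rule then gives (iii).

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\delta_2\le n^{-c}$, and $\delta_1+A_1^2+A_2^2\le n^{-c}\delta_2$. Take any fits satisfying (4).*

*(i) If $B\ge\delta^{-1/q}$, then w.h.p.*

$$-\delta^{1-1/q}\log^Cn\ \le\ R_n\ \le\ -\delta^{1-1/q}\log^{-C}n.$$

*(ii) If $B=2$, then $R_n=\tilde O_P(\delta^{1-1/(2q)})+o_P(n^{-1/2})$.*

Part (i) covers any output bound that exceeds $\max_t|Y_t|$ w.h.p. For instance, take the example above with $q=3$ and $p_1=p_2=p>d$. Let $H_1^2\asymp n^{d/(2p+d)}$ and $H_2\asymp n^{1/6}$. With a growing bound, $\hat\theta-\theta_0=-n^{-4/9+o(1)}$ w.h.p., so every interval around $\hat\theta$ of length $O_P(n^{-1/2})$ has coverage tending to zero. With $B=2$, the same widths give an asymptotically normal estimator.

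## 3 Conclusion

Under heavy tails, avoiding sample splitting has a definite price. Uniform $\sqrt n$-consistency requires the squared width of the treatment network to be $O(n^{(q-2)/(2(q-1))})$. The outcome network faces the same limit if its output bound covers the data. This yields the smoothness threshold $p^*(q)$, and suggests setting the output bound by the range of the regression function rather than the range of the outcomes.

The lower bounds concern estimator (2) with networks of at most logarithmic depth. They are not minimax bounds over all estimators. The boundary case $p=p^*(q)$ remains open, as does the extension of Theorem 3(i) to two networks of equal width.

# Appendices

## A Proof of Theorem 1

We first give two ancillary lemmas. They concern a network class $\mathcal F$ of width $H\le\sqrt n$, and we write $\delta_H=H^2/n$ and $\varepsilon^2=\delta_H\log^5n$. The following published results are used.

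**(F1)** A ReLU class with $W$ weights and depth $L$ has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). For $\mathcal F$ this is $O(H^2\log^3n)$. On any $N$ points, a $[-1,1]$-valued class of pseudo-dimension $V$ has a sup-norm $\eta$-cover of size at most $(CN/\eta)^V$ (Anthony and Bartlett, 1999, Theorem 12.2).

**(F2)** A function in the unit ball of $C^p([0,1]^d)$ can be approximated uniformly within $CN^{-2p/d}$ by a ReLU network of width $O(N\log(8N))$ and depth depending only on $(p,d)$ (Lu et al., 2021, Theorem 1.1). One further layer clips it to $[-1,1]$. Hence $\mathcal F_j$ approximates its target within $A_j\log^Cn$, even using half its width.

**(F3)** Take $N\ge16$ i.i.d. observations and a $[0,1]$-valued class with a sup-norm $1/N$-cover of size $M$ on every $2N$ points. With probability at least $1-\eta$, every $h$ in the class satisfies

$$Eh-\bar h\le\sqrt{18s_h^2x/N}+15x/(N-1),\qquad x=\log(10M/\eta),$$

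where $\bar h$ and $s_h^2$ are the sample mean and variance (Maurer and Pontil, 2009, Theorem 6).

### A.1 Uniform Deviations

**Lemma 1.** *Let $\mathcal H$ be a class of $[-1,1]$-valued functions of $Z$. Suppose that on any $2n$ points it has a sup-norm $1/n$-cover of log-cardinality $O(H^2\log^4n)$. With probability $1-O(n^{-2})$, all $h\in\mathcal H$ satisfy*

$$|\bar h-Eh|\lesssim\varepsilon(\|h\|_n+\varepsilon).$$

*For $h\ge0$ this implies $\bar h\le2Eh+C\varepsilon^2$ and $Eh\le2\bar h+C\varepsilon^2$.*

*Proof.* Divide the indices into residue classes modulo $s=\lceil C\log n\rceil$. The observations in each class are within total variation $n\beta(s)\le n^{-4}$ of an i.i.d. sample (Yu, 1994). Apply (F3) to $(1\pm h)/2$ in each class, with $\eta=n^{-4}$. Averaging over the classes by Cauchy–Schwarz gives the first claim. The second follows because $\|h\|_n^2\le\bar h$ when $0\le h\le1$. ∎

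### A.2 Multiplier Bounds

**Lemma 2.** *Fix $f_0$ with $|f_0|\le1$. Let $\zeta_t$ be a function of $Z_t$, possibly depending on $n$, with $E[\zeta_t\mid X_t]=0$. The following hold w.h.p., simultaneously for all $g=f-f_0$ with $f\in\mathcal F$ and $\|g\|_n\le n$.*

*(a) If $|\zeta_t|\le1$, then $|\langle\zeta,g\rangle_n|\lesssim\varepsilon(\|g\|_n+\varepsilon)$.*

*(b) If $P(|\zeta_t|>y)\lesssim y^{-q}$, then $|\langle\zeta,g\rangle_n|\lesssim\varepsilon\delta_H^{-1/q}(\|g\|_n+\varepsilon)$.*

*(c) If, in addition to the tail bound in (b), $E[\zeta_t^2\mid X_t]\lesssim1$ and $\mathcal F$ is bounded by $2$, then*

$$|\langle\zeta,g\rangle_n|\lesssim\varepsilon\|g\|_n+\varepsilon^2\delta_H^{-1/q},\qquad Eg^2\lesssim\|g\|_n^2+\varepsilon^2.$$

*Proof.* (a) Let $g_T$ be $g$ clipped to $[-T,T]$, where $T$ ranges over the powers of two in $[1,2n^2]$. Subtracting a fixed function and clipping do not increase the pseudo-dimension. By (F1), Lemma 1 applies to each class $\{\zeta g_T/T\}$, whose members have mean zero. Since $|g-g_T|\le g^2/T$,

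$$|\langle\zeta,g\rangle_n|\lesssim\varepsilon(\|g\|_n+T\varepsilon)+\|g\|_n^2/T.$$

Take the smallest admissible $T\ge\|g\|_n/\varepsilon$.

(b) Put $\tau=\delta_H^{-1/q}$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is $\zeta1\{|\zeta|\le\tau\}$ minus its conditional mean given $X$. Then

$$|\zeta'|\le2\tau,\qquad E(\zeta'')^2\lesssim\tau^{2-q}=\delta_H\tau^2,\qquad E|\zeta''|\lesssim\tau^{1-q}=\delta_H\tau.$$

Apply (a) to $\zeta'/(2\tau)$. For $\zeta''$, use the Cauchy–Schwarz and Markov inequalities.

(c) Now $|g|\le3$. Apply Lemma 1 to the classes $\{g^2/9\}$, $\{(\zeta'g/6\tau)^2\}$ and $\{\zeta'g/6\tau\}$. In turn, these give

$$Eg^2\lesssim\|g\|_n^2+\varepsilon^2,\qquad \|\zeta'g\|_n^2\lesssim Eg^2+\varepsilon^2\tau^2,\qquad |\langle\zeta',g\rangle_n|\lesssim\varepsilon\|\zeta'g\|_n+\varepsilon^2\tau.$$

Finally, $|\langle\zeta'',g\rangle_n|\le3n^{-1}\sum_t|\zeta_t''|\lesssim\varepsilon^2\tau$ w.h.p. ∎

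**Proof of Proposition 1.** By (F2), choose a nonrandom $f^*\in\mathcal F_2$ such that $e=f^*-\ell$ has $\|e\|_\infty\le A_2\log^Cn$. Comparison with the zero network in (4) shows that $\|b\|_n\le n$ w.h.p. Comparison with $f^*$ gives

$$\|b\|_n^2\le\|e\|_n^2+2\langle w,b\rangle_n-2\langle w,e\rangle_n+1/n.$$

Bound both inner products by Lemma 2(b), or by Lemma 2(c) if $B=2$, and solve the quadratic inequality. The argument for $a$ uses Lemma 2(a) with $\zeta=v/2$. The population bounds follow from Lemma 2(c). ∎

**Proof of Theorem 1.** The variable $u=w-\theta_0v$ meets the conditions on $\zeta$ in Lemma 2(b) and (c). Lemma 2(a) gives

$$|\langle v,b\rangle_n|+|\langle v,a\rangle_n|\le\tilde O_P(\delta^{1/2})\,(\|a\|_n+\|b\|_n+\delta^{1/2}).$$

For $\langle u,a\rangle_n$, use Lemma 2(b) in part (i) and Lemma 2(c) in part (ii). The remaining terms of $R_n$ are at most $\|a\|_n\|b\|_n+C_0\|a\|_n^2$. Proposition 1 now gives both bounds.

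Fix $r\in(2,q)$. By Davydov's covariance inequality and geometric mixing, any mean-zero $h(Z_t)$ satisfies

$$\operatorname{Var}(\bar h)\lesssim n^{-1}(E|h|^r)^{2/r}. \tag{5}$$

Hence $\langle v,u\rangle_n=O_P(n^{-1/2})$ and $\|v-a\|_n^2=Ev_t^2+o_P(1)$, uniformly over $\mathcal P$. The last claims follow from (3) and the central limit theorem for geometrically mixing sequences with $r>2$ moments (Ibragimov, 1962). ∎

**Proof of Proposition 2.** Since $\beta(\lfloor\log^2n\rfloor)\to0$, we may treat the two blocks as independent. Condition on the first block. Then $a$ and $b$ are fixed functions bounded by $3$.

By (5), the averages of $vu$, $vb$, $ua$ and $va$ over the second block are $O_P(n^{-1/2})$. By Proposition 1 and Markov's inequality, the averages of $|ab|$ and $a^2$ are $\tilde O_P(n^{-p/(2p+d)-\gamma/2})$. Now apply (3). If $p\ge d$ and $q>2$, then $p/(2p+d)\ge1/3$ and $\gamma/2>1/5$. ∎

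## B Proof of Theorem 2

### B.1 Sparse Interpolation

The next lemma is a sparse form of a standard memorization construction (see Yun et al., 2019).

**Lemma 3.** *Take finitely many points of $[0,1]^d$ with distinct first coordinates. Assign them values in $[-B,B]$, at most $N^2$ of which are nonzero. Then some member of $\mathcal F(3,6N,B)$ interpolates these values.*

*Proof.* Use only the first coordinate $x$. Cover the points by at most $N$ disjoint closed intervals $I_i$, each containing at most $N$ points with nonzero values. On $I_i$, a sum of at most $N$ narrow hat functions interpolates the data. This sum has the form

$$\sum_{j=1}^{3N}c_{ij}(x-t_{ij})^+=\sum_{j=1}^{3N}\Big[\big(c_{ij}^+(x-t_{ij})\big)^+-\big(c_{ij}^-(x-t_{ij})\big)^+\Big].$$

Let the first layer compute $(x-e)^+$ for each of the at most $2N$ endpoints $e$. Affine combinations of these units can match any prescribed affine function on each $I_i$ simultaneously. Thus $6N$ units in the second layer compute the displayed terms on all intervals. The third layer clips the sum to $[-B,B]$. ∎

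Any extra layers pass the output on through the identity $z=z^+-(-z)^+$.

### B.2 A Process with Feedback

Divide time into spells by a stationary renewal process with lengths $2$ and $3$, each having probability $1/2$. The contents of different spells are independent. Within a spell, $X_t$ equals a single uniform draw from $[0,1]^d$.

Independently of this draw, a spell is *exceptional* with probability $\pi$ and *ordinary* otherwise. With independent fair signs $s,s'$, its first two periods have

$$\text{ordinary: }\ v=(s/2,-s/2),\ u=(s',-s');\qquad \text{exceptional: }\ v=(0,s/2),\ u=(\tau s,0).$$

A third period, if present, has $v=u=0$. In an exceptional spell the treatment follows the sign of the preceding shock.

By symmetry, $E[v_t\mid X_t]=0$ and $E[u_t\mid v_t,X_t]=0$. Observations three or more periods apart lie in different spells. For $j\ge3$, $\beta(j)$ is therefore at most the mixing coefficient of the Markov chain recording spell length and position. That chain is finite, irreducible and aperiodic, so Assumption 1(i) holds uniformly in $\pi$ and $\tau$.

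For $x\in\mathbb R^n$, let $\Pi x$ replace each entry by its average over the observed part of its spell. Put $x^\circ=x-\Pi x$. Every network is constant on spells, so

$$|D-f|_2^2=|D^\circ|_2^2+|\Pi D-f|_2^2, \tag{6}$$

and likewise for $Y$. In both parts of the proof, $0<|D-\hat m|_2^2\le n+1$.

**Proof of Theorem 2(i).** Take $D=v$ and $Y=u$, so that $\theta_0=0$ and $m=\ell=0$. Set $\pi=k/(100n)$ and $\tau=(n/k)^{1/q}$. Since $\pi\tau^q\le1$, this law belongs to $\mathcal P$.

The condition $\sqrt n\,r_n\to\infty$ forces $k\to\infty$. W.h.p., the number $S$ of exceptional spells lies in $[k/400,k/150]$, and the first and last spells are ordinary. Complete ordinary spells have zero averages. Hence $\Pi D$ and $\Pi Y$ are nonzero on at most $S+2$ spells, and

$$|\Pi D|_2\lesssim\sqrt k,\qquad |\Pi Y|_2\lesssim\tau\sqrt k,\qquad \Pi D\cdot\Pi Y\ge S\tau/6-C.$$

Comparison with the zero network in (4) gives $|\Pi D-\hat m|_2\lesssim\sqrt k$ and $|\Pi Y-\hat\ell|_2\lesssim\tau\sqrt k$. The latter also holds for $\hat\ell=\ell$.

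By Lemma 3 and the hypothesis, either $\mathcal F_1$ interpolates $\Pi D$ or $\mathcal F_2$ interpolates $\Pi Y$. By (4) and (6), the corresponding one of these two distances is at most $1$. Therefore

$$\begin{aligned}(D-\hat m)\cdot(Y-\hat\ell)&=D\cdot Y-\Pi D\cdot\Pi Y+(\Pi D-\hat m)\cdot(\Pi Y-\hat\ell)\\&\le O_P(\sqrt n)-ck\tau+O(\tau\sqrt k).\end{aligned}$$

The negative term dominates because $k\tau=nr_n$. Dividing by $|D-\hat m|_2^2$ proves the claim. ∎

**Proof of Theorem 2(ii).** Take $\pi=0$, $D=m(X)+v$ and $Y=v+u$. Then $\theta_0=1$, $g_0=-m$ and $\ell=0$. We choose $m$ by a standard counting argument.

Partition the cube into $J^d$ equal cells, where $J=\lceil(C_1k\log^4n)^{1/d}\rceil$ and $C_1$ is large. In each cell place a smooth bump that equals $\alpha=cJ^{-p_1}$ on the concentric cube of half the side length. Let $m$ be the sum of these bumps with independent fair signs. For small $c$, every sign pattern gives $\|m\|_{C^{p_1}}\le1/2$ and hence a law in $\mathcal P$.

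By Chernoff's inequality, w.h.p. every inner cube contains at least $cn/J^d$ observations. Condition on such covariates and fix a vector $f$. In each cell, at least one of the two signs gives squared error at least $cn\alpha^2/J^d$. Hoeffding's inequality then gives $|f-m|_2^2\gtrsim n\alpha^2$, except with probability $e^{-J^d/8}$.

By (F1), $\mathcal F_1$ has a $1/n$-cover on the sample with log-cardinality $O(k\log^4n)$. For large $C_1$, a union bound shows that w.h.p.

$$\inf_{f\in\mathcal F_1}|f-m|_2^2\gtrsim n\alpha^2\asymp nr_n. \tag{7}$$

By averaging, there is a nonrandom sign pattern for each $n$ for which (7) still holds w.h.p. Fix it.

Put $h=\Pi D-\hat m$. Only the two boundary spells contribute to $\Pi v$ and $\Pi Y$. Thus $|h|_2^2\gtrsim nr_n$ and $|\Pi Y-\hat\ell|_2=O(1)$, the latter also for $\hat\ell=\ell$. It follows that

$$(\hat\theta-1)\,|D-\hat m|_2^2=v^\circ\cdot u^\circ+h\cdot(\Pi Y-\hat\ell)-|h|_2^2\le O_P(\sqrt n)-cnr_n.\qquad∎$$

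## C Proof of Theorem 3

### C.1 A Positivity Inequality for Least Squares

The next lemma says that a least squares fit cannot have a large negative correlation with a centered function of the responses that changes sign once, from negative to positive. The proof combines Skorokhod's two-point representation of a centered law with concentration of the optimal value. Chatterjee (2014) uses the latter device for least squares over convex sets. Here the set is arbitrary.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent with $E|Y_t|\le C$. Let $\psi_t=\psi_t(Y_t)$ satisfy*

$$E\psi_t=0,\qquad E|\psi_t|\ge c,\qquad |\psi_t|\le2,$$

*and suppose $\psi_t(y)$ lies between $0$ and $C(y-y_t)$ for some number $y_t$. Fix $\ell\in\mathbb R^n$ and a nonempty set $K\subset\{h:|h|_2\le\rho\}$, where $\rho\ge1$. Define*

$$Q_y(h)=2(y-\ell)\cdot h-|h|_2^2,\qquad \Phi(y)=\sup_{h\in K}Q_y(h).$$

*Then all $b\in K$ with $Q_Y(b)\ge\Phi(Y)-1$ satisfy $\psi\cdot b\ge-O_P(\rho\log n)$. The constants depend only on $c$ and $C$.*

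*Proof.* We first represent each $Y_t$ as a mixture of two-point laws. Let $P_t$ be its law. Draw a pair $(\alpha_t,\alpha_t')$ according to the measure

$$\frac{\psi_t(\alpha')-\psi_t(\alpha)}{E\psi_t^+}\,P_t(d\alpha)P_t(d\alpha')\quad\text{on }\{\psi_t(\alpha)<0<\psi_t(\alpha')\}.$$

This measure has mass $P_t(\psi_t\ne0)$. With the remaining probability, draw $\alpha_t=\alpha_t'$ from $P_t$ restricted to $\{\psi_t=0\}$.

For a distinct pair, set $Y_t=\alpha_t'$ with probability $-\psi_t(\alpha_t)/(\psi_t(\alpha_t')-\psi_t(\alpha_t))$. In all other cases set $Y_t=\alpha_t$. Because $E\psi_t^+=E\psi_t^-$, this reproduces $P_t$. Carry out the construction independently over $t$.

Let $\Delta_t=\alpha_t'-\alpha_t\ge0$ and $\mu_t=E[Y_t\mid\alpha_t,\alpha_t']$. Given the pair, $\psi_t$ has mean zero and is affine in $Y_t$. Hence

$$\psi_t=\lambda_t(Y_t-\mu_t),\qquad 0\le\lambda_t\le\min(C,4/\Delta_t),$$

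where $\lambda_t$ depends only on the pair and is zero if $\Delta_t=0$. Both marginals of the pair have density at most $1+4/c$ with respect to $P_t$. Thus $E\Delta_t\lesssim1$, and $\max_t\Delta_t\le n^2$ w.h.p.

Next, group the indices by scale. Let $I_0=\{t:\Delta_t\le1\}$ and $I_j=\{t:2^{j-1}<\Delta_t\le2^j\}$ for $1\le j\le\lceil2\log_2n\rceil$. Put $\eta_j=2^j/\max(C,8)$, so that $0\le\eta_j\lambda_t\le1$ on $I_j$.

Fix $j$ and define $Y_t'=Y_t-\eta_j\psi_t1\{t\in I_j\}$. Since $\Phi(Y')\ge Q_{Y'}(b)$,

$$2\eta_j\sum_{t\in I_j}\psi_tb_t=Q_Y(b)-Q_{Y'}(b)\ge\Phi(Y)-\Phi(Y')-1. \tag{8}$$

Condition on all the pairs and on $(Y_t)_{t\notin I_j}$. As a supremum of affine functions with slopes of norm at most $2\rho$, the function $\Phi$ is convex and $2\rho$-Lipschitz.

Form $Y''$ by independently replacing each $Y_t$, $t\in I_j$, by a fresh conditional copy with probability $\eta_j\lambda_t$. Then $Y''$ has the conditional law of $Y$, and $E[Y''\mid Y]=Y'$. Jensen's inequality gives $E\Phi(Y')\le E\Phi(Y)$ conditionally.

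A convex $L$-Lipschitz function of independent variables, each confined to an interval of length $\Delta$, has variance at most $L^2\Delta^2$ (Boucheron et al., 2013, Theorem 3.17). So $\Phi(Y)$ and $\Phi(Y')$ each have conditional standard deviation at most $2\rho\,2^j$. Together with the inequality between their means, this gives

$$E\big(\Phi(Y)-\Phi(Y')\big)^-\le4\rho\,2^j.$$

By (8), $\sum_{t\in I_j}\psi_tb_t\ge-U_j$ for a variable $U_j\ge0$ that does not depend on $b$ and has $EU_j\lesssim\rho$. Sum over the $O(\log n)$ scales. ∎

**Proof of Theorem 3(i).** Here $\delta=\delta_2$. Put $k=H_2^2$ and $\tau=\delta^{-1/q}$. The quantities $k$, $\tau$ and $1/\delta$ all grow at least as fast as a positive power of $n$. By Proposition 1, for a suitable constant $C_2$, w.h.p.

$$|b|_2\le\rho:=\tau\sqrt k\,\log^{C_2}n.$$

Expectations below are conditional on the covariates. Let $Q=Q_Y$ be as in Lemma 4. Since $|Y-\ell-h|_2^2=|w|_2^2-Q(h)$, the vector $b$ maximizes $Q$ over $\mathcal F_2-\ell$ to within $1$.

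*Step 1: the fit is correlated with the noise.* By Assumption 2(i) and (ii), w.h.p. at least $ck$ indices have $|w_t|\ge\tau$. Select a set of these whose size is of order $k$ and at most $\lfloor H_2/12\rfloor^2$. Let $s_t=\operatorname{sign}(w_t)\tau/2$ on this set and $s_t=0$ elsewhere.

Use half the width to interpolate $s$ by Lemma 3, and the other half to approximate $\ell$ by (F2). The sum is bounded by $1+\tau/2\le B$. It equals $\ell+e+s$ on the sample, where $e$ depends only on the covariates and $|e|_2=o(\sqrt k)$.

We have $Q(s)\gtrsim k\tau^2$ and $w\cdot e=O_P(|e|_2)$. Therefore $Q(s+e)\gtrsim k\tau^2$, and w.h.p.

$$w\cdot b\ge\tfrac12Q(b)\gtrsim k\tau^2. \tag{9}$$

*Step 2: this correlation comes from errors of size near $\tau$.* Let $\Lambda=\log^{C_3}n$ and

$$z_t=w_t1\{\tau/\Lambda<|w_t|\le\tau\Lambda\}.$$

The vector $w-z$ is the sum of three parts.

- The centered version of $w_t1\{|w_t|\le\tau/\Lambda\}$. By Lemma 2(a), its product with $b$ is at most $k\tau^2\Lambda^{-1}\log^Cn$ w.h.p., with $C$ independent of $C_3$.
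- The vector of means of those variables. Its entries are $O((\tau/\Lambda)^{1-q})$, so its norm is $O(\Lambda^{q-1}\delta^{1/2}\tau\sqrt k)$.
- The vector with entries $w_t1\{|w_t|>\tau\Lambda\}$. Its norm is $O_P(\Lambda^{1-q/2}\tau\sqrt k)$.

Since $q>2$, a sufficiently large $C_3$ makes all three products with $b$ equal to $o_P(k\tau^2)$. By (9), w.h.p.

$$z\cdot b\gtrsim k\tau^2. \tag{10}$$

*Step 3: the correlation passes to the treatment.* Write $\varphi_t=\varphi(X_t,Y_t)$ and

$$\psi_t^0=\varphi_t-\frac{c_1z_t}{\tau\Lambda}.$$

For large $n$, Assumption 2(iii) shows that $\psi_t^0$ lies between $0$ and $\varphi_t$. Also $E|\psi_t^0-\varphi_t|\lesssim\Lambda^q\delta$. We have $E\varphi_t=0$, and $E|\varphi_t|\gtrsim1$ by Assumption 2(ii) and (iii).

The positive and negative parts of $\psi_t^0$ thus have means that are bounded away from zero and differ by $O(\Lambda^q\delta)$. Scale down the part with the larger mean to obtain a centered variable $\psi_t$. It satisfies the conditions of Lemma 4, and $|\psi_t-\psi_t^0|\lesssim\Lambda^q\delta$.

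Apply Lemma 4 conditionally on the covariates, with $K=(\mathcal F_2-\ell)\cap\{|h|_2\le\rho\}$. Using (10),

$$\begin{aligned}\varphi\cdot b&=\frac{c_1}{\tau\Lambda}\,z\cdot b+\psi\cdot b+(\psi^0-\psi)\cdot b\\&\ge\frac{ck\tau}{\Lambda}-O_P(\rho\log n)-O(\Lambda^q\delta\sqrt n\,\rho).\end{aligned}$$

Relative to $k\tau$, the two errors are $k^{-1/2}$ and $\delta^{1/2}$ times powers of $\log n$. Both are negligible.

Given all the covariates and outcomes, $b$ is fixed and the variables $v_t-\varphi_t$ are independent, centered and bounded. Hence $(v-\varphi)\cdot b=O_P(\rho)$. We conclude that w.h.p.

$$\langle v,b\rangle_n\gtrsim\delta^\nu/\Lambda.$$

*Step 4: the other terms are smaller.* Proposition 1 and the hypotheses give $\|a\|_n=\tilde O_P(n^{-c/2}\delta^{1/2})$. By Lemma 2 and Cauchy–Schwarz, the other three terms of $R_n$ in (3) are $\tilde O_P(n^{-c/2}\delta^\nu)$. This proves $R_n\le-\delta^\nu\log^{-C}n$ w.h.p. The reverse bound follows from Theorem 1(i). ∎

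**Proof of Theorem 3(ii).** Given the covariates and treatments, $\sqrt n\langle u,a\rangle_n$ has mean zero and variance $n^{-1}\sum_ta_t^2\sigma_t^2$, where $\sigma_t^2=E[u_t^2\mid D_t,X_t]$. For every $T$, this variance is at most

$$T\|a\|_n^2+9n^{-1}\sum_t\sigma_t^21\{\sigma_t^2>T\}.$$

Letting $n\to\infty$ and then $T\to\infty$ shows that $\langle u,a\rangle_n=o_P(n^{-1/2})$. By Proposition 1 with $B=2$ and Lemma 2(a), the remaining terms of $R_n$ are $\tilde O_P(\delta^{1/2}\delta^{\nu/2})=\tilde O_P(\delta^{1-1/(2q)})$. ∎
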